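# LINEAR PROGRAMS ON WHICH EVERY RUN OF THE FILO/LOFI CRISS-CROSS ALGORITHM IS EXPONENTIALLY LONG

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang's FILO/LOFI criss-cross algorithm has a free choice whenever none of the eligible variables has been pivoted on before. We prove that no use of this freedom makes the algorithm polynomial. For every $k\ge1$ we give a degenerate linear program with $16k+4$ variables and data in $\{0,\pm1,\pm2\}$, together with a feasible starting basis, from which every run takes at least $2^k$ pivots. If one pivot may violate the rule, then $12k+3$ pivots suffice.

**Key words:** Linear programming, criss-cross method, history-based pivot rule, tie-breaking, lower bound.

## 1 Introduction

In this paper we bound the best case of a pivot rule from below. The first-in-last-out/last-out-first-in (FILO/LOFI) criss-cross algorithm of Zhang [18] selects the eligible variable that was pivoted on most recently. If no eligible variable has been pivoted on yet, it may select any of them. We construct linear programs on which the algorithm needs exponentially many pivots however these choices are made. The bound holds for every indexing of the variables, for every randomization, and even for a user who knows the optimal basis.

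Criss-cross methods go back to Zionts [19]. Chang [5], Terlaky [15] and Wang [16] made them finite with the smallest subscript rule. Zhang [18] proved finiteness under two rules that he had earlier proposed for the simplex method [17], the FILO/LOFI rule and the most-often-selected-variable rule. He pointed to their flexibility as an advantage. The rules have since been extended to convex quadratic programming [1] and to the class of $s$-monotone rules [6, 7], where flexibility is again a main motivation.

There is a reason to hope that the flexibility is worth a great deal. Fukuda, Lüthi and Namiki [11] showed that, in a fully nondegenerate program with an optimal solution, a linear number of admissible pivots leads from any basis to the optimal one. Fukuda and Terlaky [12] obtained short admissible paths without nondegeneracy. Zhang's paper closes by setting such paths against the lack of an implementable polynomial pivot algorithm. If some short path were always a run of his algorithm, it would only remain to find a good way of making the free choices. We show that this is not so.

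The known bad examples for the criss-cross method, due to Roos [14] and to Fukuda and Kaluzny [10], concern the smallest subscript rule with a particular indexing. Lower bounds for history-based simplex rules likewise let an adversary fix the order or the ties; see [2, 8] and the discussion in [9]. The closest results in spirit are those of Black [3] and of Black and Xue [4], which hold for all choices of the auxiliary objective in the shadow vertex method. We know of no earlier superpolynomial bound that holds for all runs of a criss-cross algorithm on a linear program. The short paths exclude the simplest approach, namely an example with only one admissible pivot at each step.

Our construction has two parts. The first is a chain of inequalities of Klee–Minty type [13], interleaved with gates. The rule can pass through the chain quickly in one direction, but the history it leaves behind makes the way back exponentially long, by the usual Gray code recursion. The second part couples two such chains and their two duals through a $2\times2$ matrix of the matching pennies kind. Whichever chain is completed last, some chain must already have been sent back.

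Our programs are degenerate, and the lower bound concerns the FILO/LOFI rule only. In fact the other two rules mentioned above have short runs on these programs.

The paper is arranged as follows. Section 2 fixes the notation, and Section 3 states the algorithm and the main theorem. Section 4 analyzes one chain, and Section 5 proves the theorem. Section 6 treats departures from the rule, and Section 7 contains concluding remarks.

## 2 Notation

We work with the pair of programs

$$
\text{(P)}\quad \min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad
\text{(D)}\quad \max\{b^Ty\mid A^Ty+s=c,\ s\ge0\},
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Variables are identified with their indices. For a basis $B$ with complement $N$, let $x(B),s(B)\in\mathbb R^n$ be the primal and dual basic solutions. Thus $x(B)$ vanishes on $N$ and $s(B)$ vanishes on $B$.

For $j\in N$, the primal direction $p(B,j)$ is the vector of $\mathrm{Null}(A)$ that equals $1$ at $j$ and $0$ on $N\setminus j$. For $i\in B$, the dual direction $d(B,i)$ is the vector of $\mathrm{Range}(A^T)$ that equals $1$ at $i$ and $0$ on $B\setminus i$. We have

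$$
c^Tp(B,j)=s(B)_j,\qquad d(B,i)^Tx(B)=x(B)_i. \tag{2.1}
$$

Every vector of $\mathrm{Null}(A)$ supported in $B\cup j$ is a multiple of $p(B,j)$. Every vector of $\mathrm{Range}(A^T)$ supported in $N\cup i$ is a multiple of $d(B,i)$.

## 3 The FILO/LOFI criss-cross algorithm

A variable is *fresh* until it first enters or leaves the basis, and *old* from then on. In these terms Algorithm A2 of [18] reads as follows.

**FILO/LOFI criss-cross algorithm (A2)**

**Step 0** A starting basis $B$ is given. All variables are fresh.

**Step 1** The candidates are the variables at which $x(B)$ or $s(B)$ is negative. If there is none, stop: $B$ is optimal. Otherwise select a candidate $r$, the *active* variable.

**Step 2** The candidates are the variables at which $d(B,r)$ is negative if $r\in B$, and those at which $p(B,r)$ is negative if $r\in N$. If there is none, stop: (P) or (D) is infeasible. Otherwise select a candidate, the *passive* variable. Exchange the two selected variables and return to Step 1.

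**Selection rule** If some candidate is old, select a candidate whose last pivot is the most recent. Otherwise select any candidate.

A *run* is any execution consistent with this description. Every run is finite [18, Theorem 4.1]. An iteration in which the two candidates are selected arbitrarily is an *admissible pivot*. The smallest subscript algorithm (A1) always selects the candidate of smallest index. The most-often-selected-variable algorithm (A3) selects any candidate that has been pivoted on most often.

Our main result is the following.

**Theorem 3.1** *For every $k\ge1$ there are a linear program $\mathrm{LP}_k$ and a primal feasible basis $B_0$ such that every run of A2 from $B_0$ has at least $2^k$ iterations. The program has $n=16k+4$ variables, $m=8k+2$ equations and an optimal solution. All entries of $A$, $b$ and $c$ lie in $\{0,\pm1,\pm2\}$.*

It is convenient to split an iteration into two *moves*. First the active variable changes sides, and then the passive one does. The *current set* $C$ is $B$ before an active move, and $B\cup r$ or $B\setminus r$ before a passive move.

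The *test vectors* of a move are those whose negative entries give its candidates. An active move has the two test vectors $x(B)$ and $s(B)$. A passive move has the single test vector $p(B,r)$ or $d(B,r)$. The primal test vectors $x(B)$ and $p(B,r)$ are supported in $C$. The dual ones are supported outside $C$.

We need only the following consequence of the selection rule.

**Lemma 3.1** *Suppose that A2 selects $z$ while another candidate $z'$ is old. Then $z$ is old. If $z$ and $z'$ are both in $C$ or both outside $C$, then the last move of $z$ is later than the last move of $z'$.*

**Proof.** The active variable of the present iteration is not a passive candidate, so only completed iterations matter. By the rule, the last iteration involving $z$ is not earlier than the last one involving $z'$. If it is the same iteration, then one of the two entered the basis and the other left it.

Q.E.D.

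## 4 A chain of variables

Put $\ell=2k+1$. A *chain* consists of $4k+1$ variables, in the order

$$
u_1,\ w_1,\ u_2,\ w_2,\ \dots,\ u_{2k},\ w_{2k},\ u_\ell .
$$

The variables with subscript $i$ form *cell* $i$. Odd cells are called *gates* and even cells *inverters*. Put $\pi_i=u_i$ for a gate and $\pi_i=u_i-w_i$ for an inverter. Let $L$ be the subspace given by

$$
u_i+w_i=\pi_{i+1},\qquad i=1,\dots,2k. \tag{4.1}
$$

Equivalently $w=Du$, where $D$ is the $2k\times\ell$ matrix with

$$
(Du)_i=\begin{cases}-u_i+2u_{i+1}-u_{i+2},& i\text{ odd},\\ -u_i+u_{i+1},& i\text{ even}.\end{cases}
$$

Thus $L=\{(u,Du)\}$ and $L^\perp=\{(-D^Ty,y)\}$. Note that $(\mathbf 1,0)\in L$.

Let $e$ be the unit vector of $u_1$. A *flow of load* $\lambda$ is a vector of $L$ with $u_1=\lambda$. A *cut of load* $\lambda$ is a vector of $-\lambda e+L^\perp$. If $f$ is a flow of load $\lambda$ and $f'$ is a cut of load $\lambda'$, then

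$$
f^Tf'=-\lambda\lambda'. \tag{4.2}
$$

In a *configuration* of the chain each variable is *on* or *off*. Initially all $w_i$ are on and all $u_i$ are off. A variable is *turned* if its status differs from the initial one.

A cell is in state $U$ if only $u_i$ is on, and in state $W$ if only $w_i$ is on. It is *full* if both are on and *empty* if both are off. The last cell counts as full if $u_\ell$ is on, and as being in state $W$ otherwise.

A cell is *passing* if it is in state $U$, or if it is an inverter in state $W$. Every other cell is a *stop*; in particular the last cell is always a stop. Let $t$ be the first stop. The configuration is of *flow type* if cell $t$ is full, and of *cut type* otherwise.

Define signs by $\varepsilon_1=1$ and, for $i<t$,

$$
\varepsilon_{i+1}=\begin{cases}\varepsilon_i,&\text{cell $i$ in state }U,\\ -\varepsilon_i,&\text{cell $i$ in state }W.\end{cases}
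$$

Put $\gamma_i=1$ for gates and $\gamma_i=2$ for inverters. To each configuration we attach a vector $v$, whose nonzero entries are as follows.

- *Flow type.* The on-variable of each cell $i<t$ has entry $\varepsilon_{i+1}$. The entry of $u_t$ is $\varepsilon_t/\gamma_t$. If $t<\ell$, the entry of $w_t$ is $-\varepsilon_t/\gamma_t$.
- *Cut type.* The off-variable of each cell $i<t$ has entry $\gamma_i\varepsilon_{i+1}$. The entry of $u_t$ is $-\varepsilon_t$. If cell $t$ is an inverter, the entry of $w_t$ is $\varepsilon_t$.

**Lemma 4.1** *In flow type, $v$ is a flow of load $1$ supported on the on-variables. In cut type, $v$ is a cut of load $1$ supported on the off-variables.*

**Proof.** The supports are clear. In flow type, $v$ has $\pi_i=\varepsilon_i$ for $i\le t$ and $\pi_i=0$ for $i>t$. It also has $u_i+w_i=\varepsilon_{i+1}$ for $i<t$ and $u_i+w_i=0$ for $t\le i\le 2k$. This gives (4.1).

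In cut type, let $z_i$ be the off-variable of a cell $i<t$. By (4.1), every $f\in L$ satisfies

$$
\varepsilon_i\pi_i=\varepsilon_{i+1}(\pi_{i+1}-\gamma_iz_i).
$$

Summing over $i<t$ gives $\pi_1=-v^Tf$. Hence $v+e\in L^\perp$.

Q.E.D.

For $\sigma=\pm1$, the *$\sigma$-candidates* are the variables at which $\sigma v$ is negative. They are all on, or all off, and none lies beyond cell $t$. The definition of $v$ gives the following list.

**(C1)** A cell $i<t$ contains a $\sigma$-candidate exactly when $\sigma\varepsilon_{i+1}=-1$. The candidate is its on-variable in flow type and its off-variable in cut type.

**(C2)** In flow type, the candidate in cell $t$ is $u_t$ if $\sigma\varepsilon_t=-1$. It is $w_t$ if $\sigma\varepsilon_t=1$ and $t<\ell$.

**(C3)** In cut type, the candidate in cell $t$ is $u_t$ if $\sigma\varepsilon_t=1$. It is $w_t$ if $\sigma\varepsilon_t=-1$ and the cell is an inverter.

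In the remaining cases cell $t$ contains no candidate.

A *FILO sequence* starts from the initial configuration. Each of its moves has a sign $\sigma$ and changes the status of a $\sigma$-candidate. If some $\sigma$-candidate has moved before, the move must take the one that moved most recently. The signs may vary arbitrarily from move to move; they will represent the influence of the rest of the linear program. The next three lemmas hold for every FILO sequence.

**Lemma 4.2** *When a fresh variable moves, it is the first fresh variable of the chain, and all old variables are turned.*

**Proof.** By induction, the old variables form an initial segment of the chain. Let the first fresh variable lie in cell $h$. A fresh candidate exists, so $t\ge h$. No old variable is a candidate.

We claim that $\sigma=\varepsilon_h=1$ and that all cells before $h$ are in state $U$. If $h=1$, then $w_1$ is on and $t=1$, and (C2) and (C3) allow a fresh candidate only for $\sigma=1$. If $h>1$, then (C1) gives $\sigma\varepsilon_{i+1}=1$ for all $i<h$. Cell $1$ is a passing gate, so $\varepsilon_2=1$. Hence $\sigma=\varepsilon_1=\dots=\varepsilon_h=1$, and the claim follows.

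Cell $h$ is full or in state $W$. There are three cases.

- If it is full, then $u_h$ is turned and the only candidate is $w_h$.
- If it is a gate in state $W$, the only candidate is $u_h$.
- If it is an inverter in state $W$, then cell $h+1$ is a gate in state $W$. The configuration is of cut type with $t=h+1$ and $\varepsilon_t=-1$, so again the only candidate is $u_h$.

The moving variable is fresh, so the assertion holds in each case.

Q.E.D.

**Lemma 4.3** *Let $i<2k$, and let cell $j$ be the first inverter after cell $i$. Whenever a variable of cell $i$ moves, cell $j$ is in state $W$ and every old variable beyond cell $j$ is turned.*

**Proof.** Call a variable *misplaced* if it lies in cell $j$ and is turned, or if it lies beyond cell $j$ and is old but not turned. We must show that no variable is misplaced. We use induction on the moves, for all $i$ at once.

Let a variable $z$ of cell $i$ move, with sign $\sigma$. If this is the first move in cell $i$, then all later cells are fresh by Lemma 4.2, and we are done. Otherwise let $\tau$ be the previous move in cell $i$. No variable was misplaced at $\tau$. Therefore

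$$
\text{every variable that is misplaced now has moved after }\tau. \tag{4.3}
$$

If cell $i$ is a stop, then no variable beyond it has moved since $\tau$, and we are done. So let cell $i$ be passing. By (C1), $\sigma\varepsilon_{i+1}=-1$.

Suppose that some variable is misplaced. We shall find a misplaced $\sigma$-candidate. By (4.3) it has moved more recently than $z$, which is a contradiction.

First suppose that $j=i+2$. We claim that the gate $i+1$ is passing. The gate has moved before, since a later variable is old. At its last move no variable was misplaced, by the induction hypothesis for cell $i+1$, which has the same $j$. If the gate were a stop, nothing beyond it would have moved since then. This proves the claim. Hence, whether $j=i+1$ or $j=i+2$, we have $t\ge j$ and $\sigma\varepsilon_j=-1$.

Let $h$ be the first cell that contains a misplaced variable.

*Case 1: $h=j$.* If the cell is in state $U$, both of its variables are misplaced, and one is a candidate by (C1). If it is full, $u_j$ is misplaced and is a candidate by (C2). If it is empty, $w_j$ is misplaced and is a candidate by (C3).

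*Case 2: $h>j$.* Cell $j$ is in state $W$. The variables of the cells strictly between $j$ and $h$ are old by Lemma 4.2, so these cells are in state $U$. Hence $t\ge h$ and $\sigma\varepsilon_h=1$. Also $u_h$ is old, and cell $h$ is not in state $U$.

- If cell $h$ is full, its misplaced variable is $w_h$, which is a candidate by (C2).
- If it is empty, or a gate in state $W$, then $u_h$ is misplaced and is a candidate by (C3).
- If it is an inverter in state $W$, then $\sigma\varepsilon_{h+1}=-1$, and it contains a candidate by (C1). If $w_h$ is old, both variables are misplaced. If $w_h$ is fresh, then cell $h+1$ is a gate in state $W$. The configuration is then of cut type, so the candidate is the misplaced variable $u_h$.

Q.E.D.

**Lemma 4.4** *If a variable of cell $1$ moves after the first move of $w_{2k}$, then the sequence has at least $2^{k+1}-1$ moves.*

**Proof.** Consider only moments after the first move of $w_{2k}$. All inverter variables are then old. For $1\le r\le k$, say that the chain is *$r$-up* if the inverters $2r,2r+2,\dots,2k$ are all in state $U$. Say that it is *$r$-down* if inverter $2r$ is in state $W$ and the later inverters are in state $U$.

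We claim that between an $r$-up moment and an $r$-down moment, in either order, the inverters $2r,\dots,2k$ make at least $T_r=2^{k-r+2}-2$ moves. Inverter $2r$ makes at least two moves, which settles $r=k$.

Let $r<k$. At both ends of the interval the chain is $(r+1)$-up. At a move of inverter $2r$ it is $(r+1)$-down, by Lemma 4.3. Induction gives at least $2+2T_{r+1}=T_r$ moves.

Just after the first move of $w_{2k}$ the chain is $1$-up, by Lemma 4.2. At a later move in cell $1$ it is $1$-down, by Lemma 4.3. Counting that move as well, we obtain $T_1+1=2^{k+1}-1$ moves.

Q.E.D.

## 5 Exponential length of all runs

We use four chains. The chains $X_1,X_2$ have variables $(u^\alpha,w^\alpha)$, and the chains $Y_1,Y_2$ have variables $(\bar u^\beta,\bar w^\beta)$. Put

$$
M=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \xi=(u^1_1,\,u^2_1)^T,
$$

and let $e_1$ be the first unit vector of $\mathbb R^\ell$. The program $\mathrm{LP}_k$ is

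$$
\begin{array}{lll}
\text{minimize}& -\xi_1-\xi_2\\
\text{subject to}& w^\alpha-Du^\alpha=0,&\alpha=1,2,\\
&\bar u^\beta+D^T\bar w^\beta+(M\xi)_\beta\,e_1=e_1,\quad&\beta=1,2,\\
&\text{all variables}\ge0.
\end{array}
$$

Its size and its entries are as stated in Theorem 3.1. The basis $B_0$ consists of all $w^\alpha_i$ and all $\bar u^\beta_i$. These columns form an identity matrix, and $B_0$ is primal feasible.

**Lemma 5.1** *Let $\theta\in\{0,1\}$.*

*(i) We have $Ax=\theta b$ if and only if $x$ restricts to a flow of some load $\xi_\alpha$ on each $X_\alpha$, and to a cut of load $(M\xi)_\beta-\theta$ on each $Y_\beta$.*

*(ii) We have $s\in\theta c+\mathrm{Range}(A^T)$ if and only if $s$ restricts to a flow of some load $\eta_\beta$ on each $Y_\beta$, and to a cut of load $\theta-(M\eta)_\alpha$ on each $X_\alpha$. If $\theta=0$, then $s^Tx=\eta_1+\eta_2$ for every solution $x$ of $Ax=b$.*

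**Proof.** Part (i) restates the equations. For (ii), add to $\theta c$ the rows of $A$, with multipliers $y^\alpha$ and $z^\beta$ for the two groups of equations. On $Y_\beta$ the result is $(z^\beta,Dz^\beta)$, so $\eta_\beta=z^\beta_1$. On $X_\alpha$ it is

$$
(-D^Ty^\alpha,\,y^\alpha)+\big((M\eta)_\alpha-\theta\big)e.
$$

The same multipliers applied to $b$ give $\eta_1+\eta_2$.

Q.E.D.

Declare a variable of $X_1$ or $X_2$ to be on if it lies in the current set $C$. Declare a variable of $Y_1$ or $Y_2$ to be on if it lies outside $C$. At $B_0$ every chain is then in its initial configuration.

Lemma 5.1 applies to all test vectors, with $\theta=1$ at active moves and $\theta=0$ at passive moves. The resulting flows are supported on on-variables, and the resulting cuts on off-variables.

**Lemma 5.2** *Consider any move in a sequence of admissible pivots on $\mathrm{LP}_k$. Let $f$ be the restriction of a test vector to a chain, and let $\lambda$ be its load. If $f$ is a flow and the chain is of flow type, or $f$ is a cut and the chain is of cut type, then $f=\lambda v$. Otherwise $\lambda=0$ and $f=0$.*

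**Proof.** In the second case $f$ and $v$ have disjoint supports, so (4.2) gives $\lambda=0$. In both cases, therefore, $g=f-\lambda v$ has load zero. Like $f$, it is a flow on the on-variables or a cut on the off-variables. Extend $g$ by zeros to the other three chains. We show that $g=0$.

Suppose that the test vector is primal. By Lemma 5.1, $g\in\mathrm{Null}(A)$ and $c^Tg=0$. Moreover $g$ is supported in $C$. If $C=B$, then $g=0$. If $C=B\cup r$, then $g$ is a multiple of $p(B,r)$. Since $c^Tp(B,r)=s(B)_r<0$ by (2.1), the multiple is zero.

Suppose that the test vector is dual. Then $g\in\mathrm{Range}(A^T)$ and $g^Tx(B)=0$, and $g$ is supported outside $C$. If $C=B$, then $g=0$. If $C=B\setminus r$, then $g$ is a multiple of $d(B,r)$. Since $d(B,r)^Tx(B)=x(B)_r<0$, the multiple is again zero.

Q.E.D.

Thus, at each move, at most one test vector is nonzero on a given chain. We call its load the *load of the chain*, and take this load to be zero if there is no such vector. A chain of load zero contains no candidates. In any other chain the candidates are exactly the $\sigma$-candidates, where $\sigma$ is the sign of the load. They all lie on the same side of $C$. By Lemma 3.1,

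$$
\text{in a run of A2, the moves within each chain form a FILO sequence.} \tag{5.1}
$$

**Lemma 5.3** *The program $\mathrm{LP}_k$ has an optimal solution. In every run of A2 from $B_0$, every variable moves.*

**Proof.** Let $x^*$ equal $\frac13(\mathbf 1,0)$ on $X_1,X_2$ and zero on $Y_1,Y_2$. Let $s^*$ equal $\frac13(\mathbf 1,0)$ on $Y_1,Y_2$ and zero on $X_1,X_2$. By Lemma 5.1 these vectors are primal and dual feasible. They are complementary, hence optimal. So every run ends at an optimal basis $B$.

By complementary slackness, $s(B)$ is orthogonal to $x^*$ on each chain, and $x(B)$ is orthogonal to $s^*$ on each chain. By (4.2), the four cuts given by $x(B)$ and $s(B)$ have load zero. Hence $M\xi=M\eta=(1,1)^T$, and the four flows have load $\frac13$.

A nonnegative flow satisfies $\pi_{i+1}=u_i+w_i\ge\pi_i$, so its entry at $u_\ell$ is at least its load. Therefore $u_\ell$ is on in every chain. Now apply (5.1) and Lemma 4.2.

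Q.E.D.

The next lemma shows that the free choices cannot avoid the way back.

**Lemma 5.4** *In every run of A2 from $B_0$ there is a chain in which a variable of cell $1$ moves after the first move of $w_{2k}$.*

**Proof.** Suppose not, and consider the last move of a fresh variable in the run. By Lemmas 4.2 and 5.3, it moves $u_\ell$ in some chain $Z$, and all other variables of the program are old. At this move $Z$ is of cut type and has positive load. By Lemma 3.1, the other three chains contain no candidates.

In every chain, cell $1$ was in state $U$ at the first move of $w_{2k}$. By our assumption it is still in state $U$. A negative load would produce a candidate in cell $1$, by (C1).

Moreover, a chain of cut type with positive load always contains a candidate. Indeed, if (C1) gives none, then $\varepsilon_t=1$, and (C3) gives $u_t$. Together with Lemma 5.2, this shows that

$$
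\text{on the chains other than $Z$, all flows have load $\ge0$ and all cuts have load $0$.} \tag{5.2}
$$

Here the flows and cuts are the restrictions of the present test vectors. By symmetry, two cases remain.

*Case 1: $Z=X_1$.* The positive load of $Z$ comes from a dual test vector, so $\theta-(M\eta)_1>0$. By (5.2), $\eta\ge0$, and hence $\theta=1$. The move is therefore active, and $x(B)$ is also a test vector. Its cuts on $Y_1$ and $Y_2$ have load zero by (5.2). Thus $M\xi=(1,1)^T$ and $\xi_1=\frac13$. But $X_1$ is of cut type, so $\xi_1=0$ by Lemma 5.2.

*Case 2: $Z=Y_1$.* The positive load of $Z$ comes from a primal test vector. By (5.2),

$$
(M\xi)_1>\theta,\qquad (M\xi)_2=\theta,\qquad \xi\ge0.
$$

For $\theta=0$ the last two conditions give $\xi=0$, contrary to the first. So the move is active, and $s(B)$ is also a test vector. Its cuts on $X_1$ and $X_2$ have load zero by (5.2). Thus $M\eta=(1,1)^T$ and $\eta_1=\frac13$. But $Y_1$ is of cut type, so $\eta_1=0$ by Lemma 5.2.

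Both cases are contradictory.

Q.E.D.

**Proof of Theorem 3.1.** By (5.1) and Lemmas 5.4 and 4.4, every run contains at least $2^{k+1}-1$ moves. Each iteration consists of two moves, so the run has at least $2^k$ iterations.

Q.E.D.

## 6 Departures from the rule

Call an admissible pivot an *exception* if one of its two selections violates the FILO/LOFI rule. We first show that the difficulty of $\mathrm{LP}_k$ is caused by the rule alone.

**Proposition 6.1** *From $B_0$, an optimal basis of $\mathrm{LP}_k$ can be reached by $12k+3$ admissible pivots with only one exception. It can also be reached in $14k+3$ iterations by a run of A3, and by A1 with a suitable indexing.*

**Proof.** Let $F$ be the set of chains of flow type. The signs of the loads follow from Lemmas 5.1 and 5.2. For passive moves we also use (2.1), which gives $\xi_1+\xi_2>0$ for $p(B,r)$ and $\eta_1+\eta_2<0$ for $d(B,r)$.

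| $F$ | test vectors | $X_1$ | $X_2$ | $Y_1$ | $Y_2$ |
|---|---|---|---|---|---|
| none | $x,s$ | + | + | − | − |
| $X_1$ | $p$ | + | 0 | + | + |
| $X_1,Y_1$ | $x,s$ | + | + | + | − |
| $X_1,X_2,Y_1$ | $p$ | − | + | 0 | + |
| $X_2,Y_1$ | $x,s$ | − | + | + | + |
| $X_2,Y_1,Y_2$ | $d$ | + | 0 | − | + |
| $X_1,Y_1,Y_2$ | $d$ | 0 | + | + | − |
| all | $x,s$ | + | + | + | + |

Suppose that the turned variables of a chain form an initial segment. Then the chain is of flow type exactly when their number is odd. Under a positive load its only candidate is the *next* variable, if there is one. Under a negative load it has no candidate if nothing is turned, and only $u_1$ if only $u_1$ is turned. If everything is turned, its candidates under a negative load are all the $u_i$.

We also meet a chain whose first cell is empty. It is of cut type. Its only candidate under a positive load is $u_1$, and it has none under a negative load.

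Let $a$ be the first variable of $X_1$ and $a'$ the first variable of $Y_2$. Make the following moves.

1. All variables of $X_1$ in order, and then all variables of $Y_1$ in order.
2. The first variable of $X_2$, and then $a,\ a',\ a$.
3. Repeat $2k$ times: next of $X_2$, $a'$, next of $X_2$, $a'$.
4. Repeat $2k$ times: next of $Y_2$, $a$, next of $Y_2$, $a$.

Each move changes the type of its own chain, and the table shows that each takes a candidate. A fresh variable is taken only when no candidate is old. Apart from the first move of $a$ in stage 2, each old variable taken is the most recently moved candidate. At the end all variables are turned and all loads are positive, so the basis is optimal. There are $24k+6$ moves in total.

For A3 and A1, replace the last move $a'$ in each round of stage 3 by the three moves $a,a',a$. This gives $28k+6$ moves. Whenever $a$ is now taken as an old variable, it has the largest pivot count among the candidates. Whenever $a'$ is taken as an old variable, it is the only old candidate. Fresh variables are still taken only when no candidate is old. Hence the sequence is a run of A3. It is also the run of A1 for the indexing $X_1,\ Y_1,\ a',\ X_2,\ Y_2\setminus a'$, with each chain in its own order.

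Q.E.D.

A bounded number of exceptions does not help in general.

**Theorem 6.1** *For all $k\ge1$ and $q\ge0$ there are a linear program with $(q+1)(16k+4)$ variables and an optimal solution, and a starting basis, with the following property. Every sequence of admissible pivots from this basis to an optimal basis has more than $q$ exceptions or at least $2^k$ pivots.*

**Proof.** Take the direct sum of $q+1$ copies of $\mathrm{LP}_k$, each started at $B_0$. The tableau is block diagonal, so every pivot takes place within one copy. If there are at most $q$ exceptions, then some copy contains none. The pivots in that copy form a run of A2 on it, and Theorem 3.1 applies.

Q.E.D.

Suppose that a method of admissible pivots always stops within $n^\mu$ iterations, for a constant $\mu\ge1$. Take $q+1=2^{\lfloor k/(2\mu)\rfloor}$ in Theorem 6.1. Then $n^\mu<2^k$ for large $k$. Hence, for infinitely many $n$, the method makes $\Omega(n/\log n)$ exceptions on some program with $n$ variables. Since admissible paths of length $O(n)$ exist [12], this bound on the necessary number of exceptions is tight up to the logarithmic factor.

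## 7 Conclusions

The FILO/LOFI rule is finite because it settles recently moved variables before it touches older ones. The same property makes it slow. Its preference for old variables forces some chain to be sent back (Lemma 5.4), and its preference for recent variables makes the way back exponentially long (Lemma 4.4). The short admissible paths of [11, 12] can therefore lie entirely outside the set of its runs, and no refinement of its free choices yields a polynomial pivot algorithm.

Although the finiteness proofs for A2 and A3 are nearly the same, Theorem 3.1 and Proposition 6.1 show that their best runs on one program can differ exponentially.

We leave two questions unanswered. The first is whether Theorem 3.1 holds for fully nondegenerate programs; our proof uses the fact that the test vectors vanish beyond the first stop of a chain. The second is whether some linear programs make every run of A3, or every indexing for A1, exponentially long.
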